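# Randomization, Leakage and Standardization in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of recursive functions is finitely standardizable if every program for a function in the class can be converted into one standard program for that function. We ask what happens when the converter may toss coins. Its output must be correct with probability at least $p$, and its output distributions on equivalent programs may differ by at most $\varepsilon$. We find three exact thresholds. The coins can always be removed if and only if $\varepsilon<3p-2$. They can be removed for all classes finitely identifiable with additional information if and only if $\varepsilon<2p-1$. Such a converter guarantees identifiability in the limit if and only if $\varepsilon<p$. For $\varepsilon<2p-1$ we classify the resulting types completely, and they depend only on $(p-\varepsilon)/(1-\varepsilon)$. Outside this range that number does not always determine the type.

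## 1 Introduction

Freivalds, Karpinski and Smith [FKS 96] compared two ways of strengthening a one shot learner. One lets the learner toss coins. The other gives it information about programs for the target function: either an upper bound on the least program, or an actual program, which must then be replaced by a standard one. They proved that a class learnable in both ways, with probability above $1/2$ in the first, is learnable without any help.

That theorem concerns two machines, each with one resource. In this paper we give both resources to the same machine. *Can a machine that tosses coins standardize more classes than a deterministic one?*

We fix a Gödel numbering $\varphi$ of the partial recursive functions. The class of total recursive functions is $\mathcal R$, and $\mathcal U$ ranges over its subclasses. Put $I_f=\{i:\varphi_i=f\}$ and $\min f=\min I_f$. Proper inclusion is written $\subset$.

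**Definition 1.1** *$\mathcal U\in FIN$ if some machine, reading the graph of any $f\in\mathcal U$, halts with an output in $I_f$. If the machine also receives an arbitrary $b\ge\min f$, we obtain $FIN^+$. If it may toss coins and must succeed with probability at least $r$, we obtain $randFIN(r)$ and $randFIN^+(r)$. Finally, $\mathcal U\in EX$ if some machine, reading the graph of any $f\in\mathcal U$, outputs a sequence converging to a member of $I_f$.*

**Definition 1.2** *A map $F:\mathcal U\to N$ is an* effective operation *if some partial recursive $\psi$ satisfies $\psi(i)=F(\varphi_i)$ whenever $\varphi_i\in\mathcal U$. We write $\mathcal U\in FSTAND$ if there is such an $F$ with $F(f)\in I_f$ for all $f\in\mathcal U$. We write $\mathcal U\in BOUND$ if there is one with $F(f)\ge\min f$ for all $f\in\mathcal U$.*

For a randomized machine, the object that can be standard is the distribution of its output. Let $\mu_i(A)$ be the probability that the machine halts on input $i$ with an output in $A$. Halting is not required.

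**Definition 1.3** *Let $0<p\le1$ and $0\le\varepsilon<1$ be rational. Then $\mathcal U\in randSTAND(p,\varepsilon)$ if there is a randomized machine such that, for all $f\in\mathcal U$ and $i,j\in I_f$:*

1. *$\mu_i(I_f)\ge p$,*
2. *$|\mu_i(A)-\mu_j(A)|\le\varepsilon$ for every $A\subseteq N$.*

We call $\varepsilon$ the *leakage*, since it limits what the output reveals about the particular input program. Every one of these types contains $FSTAND$. Throughout the paper,
$$q=\frac{p-\varepsilon}{1-\varepsilon}.$$
Figure 1 collects our results.

| Leakage | Value of $q$ | The type $randSTAND(p,\varepsilon)$ |
|---|---|---|
| $\varepsilon<3p-2$ | $q>2/3$ | equals $FSTAND$ |
| $3p-2\le\varepsilon<2p-1$ | $1/2<q\le2/3$ | exceeds $FSTAND$, lies in $EX$, and meets $FIN^+$ exactly in $FSTAND$ |
| $2p-1\le\varepsilon<p$ | $0<q\le1/2$ | lies in $EX$, and contains a class in $FIN^+\setminus FSTAND$ |
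| $p\le\varepsilon$ | $q\le0$ | contains $\mathcal R$ |

*Figure 1. The four ranges of the parameters*

Deterministic standardization was studied in [Fre 78, FKW 84], and with boundedly many attempts in [GJSZ 18]. Barak et al. [BGI 12] and Hoyrup and Rojas [HR 17] showed that, for deterministic procedures whose answer depends only on the function computed, a program can be replaced by oracle access and a size bound. Theorem 4 below extends this principle to machines that err and leak. Definition 1.3 is also a recursion theoretic relative of statistically secure approximate obfuscation. A trade-off between error and leakage is studied for that notion in [BBF 16], with circuits as inputs and polynomial time as the restriction. We know of no earlier treatment of randomized standardization of recursive functions.

Self-referential programs are supplied by the operator recursion theorem [Cas 74]. It gives, uniformly in any parameters, a list of distinct programs whose behaviour may be defined with knowledge of the list.

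## 2 Randomized identification and randomized standardization

We begin with the earlier results on which we build. Put $r_n=\frac{n+1}{2n+1}$ for $n\ge0$.

**Theorem 1 (Freivalds [Fre 79])** *If $r_{n+1}<r\le r_n$, then $randFIN(r)=randFIN(r_n)$. Moreover,*
$$FIN=randFIN(r_0)\subset randFIN(r_1)\subset randFIN(r_2)\subset\cdots.$$

**Theorem 2 (Freivalds, Karpinski, Smith [FKS 96])** *If $r>1/2$, then $FIN^+\cap randFIN(r)=FIN$.*

**Lemma 2.1**

1. *If $r_{n+1}<r\le r_n$, then $randFIN^+(r)=randFIN^+(r_n)$. For $n=0$ this type is $FIN^+$.*
2. *$randFIN(r_{n+1})\not\subseteq randFIN^+(r_n)$.*

**Proof.** 1. Let $\mathcal U'$ consist of the functions with values $b,f(0),f(1),\dots$, where $f\in\mathcal U$ and $b\ge\min f$. Given $b$, programs for such a function and programs for $f$ can be translated into each other. Hence $\mathcal U\in randFIN^+(r)$ if and only if $\mathcal U'\in randFIN(r)$, and likewise for deterministic machines. Apply Theorem 1.

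2. We use the argument of [FKS 96] for Theorem 2. Take $\mathcal U\in randFIN(r_{n+1})\setminus randFIN(r_n)$. Simulate its learner until outputs of total probability above $1/2$ have appeared. One of them is correct, so the largest is at least $\min f$. Passing this bound to a $randFIN^+(r_n)$ learner would put $\mathcal U$ in $randFIN(r_n)$. □

**Proposition 2.1**

1. *If $\varepsilon\ge p$, then $\mathcal R\in randSTAND(p,\varepsilon)$.*
2. *If $\varepsilon<p$, then $randFIN(q)\subseteq randSTAND(q,0)\subseteq randSTAND(p,\varepsilon)$.*
3. *$BOUND\cap randFIN^+(r)\subseteq randSTAND(r,0)$, and $BOUND\cap FIN^+\subseteq FSTAND$.*

**Proof.** 1. Return the input with probability $p$, and otherwise diverge.

2. For the first inclusion, run the learner on the graph of $\varphi_i$. For the second, return the input with probability $\varepsilon$, and otherwise run the given machine. The success probability is at least $\varepsilon+(1-\varepsilon)q=p$.

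3. Compute the standard bound, and run the learner with it on the graph of $\varphi_i$. □

Thus leakage can be spent on copying the input. We shall see that it has no better use when $q>1/2$, but that it does have one at $q=1/3$.

## 3 Additional information in place of a program

The first lemma is a form of the recursion theorem argument of Hoyrup and Rojas [HR 17]. We need it for sets that may contain only some of the programs for a function.

**Lemma 3.1** *There is an algorithm that takes an index of a recursively enumerable set $S$, a number $b$ and the graph of $f\in\mathcal R$, and either diverges or outputs a finite nonempty set $D(S,b,f)\subseteq S$. Moreover:*

1. *if $I_f\subseteq S$, then $D(S,b,f)$ is defined,*
2. *if $b\ge\min f$ and $D(S,b,f)$ is defined, then it meets $I_f$.*

**Proof.** For each $i$ construct programs $d_{i,0},\dots,d_{i,b}$. They copy $\varphi_i$, one argument after another, until all of them have been enumerated into $S$. If this happens, let $\tau_i$ be the string copied so far. Then $d_{i,j}$ copies $\varphi_j$ on all remaining arguments.

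The algorithm searches for an $i$ such that $\tau_i$ is defined and is an initial segment of $f$. It outputs $\{d_{i,0},\dots,d_{i,b}\}$. If $b\ge\min f$, then $d_{i,\min f}$ computes $f$, which gives 2.

For 1, take $i\in I_f$. If $\tau_i$ were undefined, every $d_{i,j}$ would lie in $I_f\subseteq S$, a contradiction. So $\tau_i$ is defined, and it is an initial segment of $f$. □

**Lemma 3.2** *Let $\mu$ witness $\mathcal U\in randSTAND(p,\varepsilon)$, and let $\theta$ be rational with $\varepsilon<\theta<p$. From the graph of $f\in\mathcal U$ one can enumerate a finite nonempty set $L_f$ whose maximum $\ell(f)$ satisfies:*

1. *$\ell(f)\ge\min f$,*
2. *$\mu_j([\ell(f),\infty))>\theta-\varepsilon$ for all $j\in I_f$.*

**Proof.** Put $S_c=\{e:\mu_e([c,\infty))>\theta\}$ and
$$L_f=\{c: D(S_c,c,f)\text{ is defined}\}.$$
Let $m=\min f$. Since $I_f\subseteq[m,\infty)$, we have $I_f\subseteq S_m$, and so $m\in L_f$. If $c\in L_f$ and $c\ge m$, then $S_c$ meets $I_f$. Hence $\mu_j([c,\infty))>\theta-\varepsilon$ for every $j\in I_f$. For a fixed $j$, this holds for only finitely many $c$. □

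**Theorem 3** *$randSTAND(p,\varepsilon)\subseteq EX$ if and only if $\varepsilon<p$.*

**Proof.** If $\varepsilon\ge p$, use Proposition 2.1 and the fact that $\mathcal R\notin EX$ [Go 67].

If $\varepsilon<p$, Lemma 3.2 gives an upper bound on $\min f$ in the limit, and we finish as in [FW 79]. Keep the programs below or at the current bound that have not been seen to give a value different from $f$. Output their amalgamation, which runs them in parallel and returns the first value obtained. The set kept stabilizes. Its limit contains a program for $f$ and no program that gives a wrong value. □

Lemma 3.1 provides one correct program hidden in a finite set. To retain a success probability, we need a large group of correct programs over which we can average.

**Theorem 4** *If $0<r<q$, then $randSTAND(p,\varepsilon)\subseteq randFIN^+(r)$.*

**Proof.** Let $\mu$ witness $\mathcal U\in randSTAND(p,\varepsilon)$. Choose a positive integer $k$ such that $\delta=1/k$ satisfies $p-\varepsilon-2\delta\ge r(1-\varepsilon)$.

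We regard measures as functions on $N$. We write $\wedge$ for the pointwise minimum, $(\cdot)^+$ for the positive part and $\|\cdot\|$ for the $\ell^1$ norm. Let $\mu_{i,t}$ be the part of $\mu_i$ produced within $t$ steps. It has finite support and rational values. For a finite set $G$ and a measure $\rho$, put
$$\kappa(G,\rho,t)=\frac1{|G|}\sum_{g\in G}(\mu_{g,t}\wedge\rho).$$
This measure has mass at most $1$ and is nondecreasing in $\rho$ and $t$.

*The tree.* Given $b$, we construct $(b+1)^{k+2}k^6$ programs. The *nodes* are the strings over $\{0,\dots,b\}$ of length at most $k$. A node $\sigma$ may receive a group $G_\sigma$ of these programs, and may later *fire*. On firing it records the stage $t_\sigma$, the string $\tau_\sigma$ computed so far by all its programs, and a measure $\rho_\sigma$. Put $\kappa_\sigma=\kappa(G_\sigma,\rho_\sigma,t_\sigma)$. The node then divides its group equally among its children so that
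$$\|\kappa(G_{\sigma j},\rho_\sigma,t_\sigma)-\kappa_\sigma\|\le\delta^2\qquad(j=0,\dots,b).\tag{1}$$

The root holds all the programs. It fires at stage $0$, with the empty string and the zero measure.

Suppose that a node $\alpha=\sigma j$ of length $s$ has received its group. Let $h$ be the least member of $G_\alpha$. At each later stage $t$, until it fires, the node acts as follows.

- Let $x$ be the least argument on which its programs are undefined. If $\varphi_j(x)$ converges within $t$ steps, they all take this value at $x$.
- Put $\rho=\rho_\sigma+\mu_{h,t}$. If $\|\kappa(G_\alpha,\rho,t)\|>s\delta$, then $\alpha$ fires with $\rho_\alpha=\rho$.

We check that a division satisfying (1) exists. A node $\sigma$ that fires has length $s<k$. Thus $\|\rho_\sigma\|\le s<k$, and the parts have size $n\ge(b+1)^2k^6$. Divide $G_\sigma$ uniformly at random. At a point $a$, the value $\kappa(G_{\sigma j},\rho_\sigma,t_\sigma)(a)$ is the mean of $n$ numbers in $[0,\rho_\sigma(a)]$, sampled without replacement. Its expectation is $\kappa_\sigma(a)$, and its variance is at most $\rho_\sigma(a)^2/n$. So the left side of (1) has expectation at most
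$$\|\rho_\sigma\|/\sqrt n\le\delta^2/(b+1).$$
Summing over $j$ shows that some division satisfies all the inequalities (1). A finite search finds one.

*The learner.* Given $b$ and the graph of $f$, the learner simulates the tree and starts at the root. Whenever it finds that a child $\alpha$ of its current node has fired with $\tau_\alpha$ an initial segment of $f$, it moves to $\alpha$. It maintains the pointwise maximum of the measures $\kappa_\sigma$ along its path. Call the final value of this maximum $\lambda$.

The learner accepts the successive increments of this maximum until their total mass reaches $1-\varepsilon$, scaling down the last accepted increment if necessary. Let $\lambda'\le\lambda$ be the accepted measure. The learner outputs $a$ with probability $\lambda'(a)/(1-\varepsilon)$. It does so by allotting consecutive subintervals of $[0,1]$ as the increments arrive and locating a random real among them.

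*Verification.* Let $f\in\mathcal U$ and $m=\min f\le b$. Let $\sigma_0,\dots,\sigma_s$ be the whole path, so that $s<k$. Let $\alpha$ be the child $\sigma_sm$. Its programs always compute initial segments of $f$, so the path would have continued if $\alpha$ had fired. Hence $\alpha$ never fires, and $G_\alpha\subseteq I_f$.

The measures tested at $\alpha$ increase to
$$\kappa^*=\frac1{|G_\alpha|}\sum_{g\in G_\alpha}\mu_g\wedge(\rho_{\sigma_s}+\mu_h),\qquad h=\min G_\alpha .$$
Since $\alpha$ never fires, $\|\kappa^*\|\le(s+1)\delta$. For $g\in G_\alpha$ we have
$$(\mu_g\wedge\mu_h)(I_f)=\mu_g(I_f)-(\mu_g-\mu_h)^+(I_f)\ge p-\varepsilon$$
and $\mu_g(N\setminus I_f)\le1-p$. Therefore
$$\kappa^*(I_f)\ge p-\varepsilon,\qquad \kappa^*(N\setminus I_f)\le1-p.\tag{2}$$

Write $\kappa_i=\kappa_{\sigma_i}$ for $i\le s$, and $\kappa_{s+1}=\kappa^*$. By (1) and monotonicity, $\|(\kappa_i-\kappa_{i+1})^+\|\le\delta^2$ for $1\le i\le s$. Pointwise, $(\lambda-\kappa^*)^+\le\sum_{i=1}^s(\kappa_i-\kappa_{i+1})^+$, and so
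$$\|(\lambda-\kappa^*)^+\|\le\delta.$$
Also $\|\lambda\|\ge s\delta\ge\|\kappa^*\|-\delta$, which gives
$$\|(\kappa^*-\lambda)^+\|=\|\kappa^*\|-\|\lambda\|+\|(\lambda-\kappa^*)^+\|\le2\delta .$$
By (2), $\lambda(I_f)\ge p-\varepsilon-2\delta$ and $\lambda(N\setminus I_f)\le1-p+\delta$.

If $\lambda'=\lambda$, the first inequality gives success probability at least $r$. Otherwise $\|\lambda'\|=1-\varepsilon$, and the second gives $\lambda'(I_f)\ge p-\varepsilon-\delta$, which again suffices. □

## 4 Standard upper bounds

The learner of Theorem 4 may behave differently for different bounds. We next obtain a bound that depends on the function alone.

**Theorem 5** *If $\varepsilon<2p-1$, then $randSTAND(p,\varepsilon)\subseteq BOUND$.*

**Proof.** Let $\mu$ witness $\mathcal U\in randSTAND(p,\varepsilon)$. Put $\theta=(1+\varepsilon)/2$. Then
$$\varepsilon<\theta<p,\qquad \theta-\varepsilon=1-\theta>1-p.$$
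Fix $f\in\mathcal U$, let $m=\min f$, and take $L_f$ and $\ell=\ell(f)$ from Lemma 3.2. All procedures below are uniform in the graph of $f$.

Let $h(e)$ be the first $c$ found with $\mu_e([0,c])>\theta$. The function $h$ is partial recursive and is defined on $I_f$. For $j\in I_f$ we have:

(a) $h(j)\ge\ell$. Otherwise $\mu_j$ would give more than $\theta$ to $[0,h(j)]$ and more than $1-\theta$ to the disjoint set $[\ell,\infty)$.

(b) $\mu_e([0,h(j)])>\theta-\varepsilon>1-p$ for every $e\in I_f$.

Let $u(b)$ be the largest value of $h$ on $D(\operatorname{dom}h,b,f)$. By Lemma 3.1, $u(b)$ is always defined. If $b\ge m$, then $u(b)\ge h(j)$ for some $j\in I_f$, and hence $u(b)\ge\ell\ge m$.

Write $b\to c$ if
$$D(\{e:\mu_e([0,c])>1-p\},\,b,\,f)$$
is defined. If $b\ge m$ and $b\to c$, then some $e\in I_f$ has $\mu_e([0,c])>1-p$. So $[0,c]$ meets $I_f$, and $c\ge m$. On the other hand, (b) and Lemma 3.1 show that $b\to u(b')$ for every $b$ and every $b'\ge m$.

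Let $T(b)$ be the set of numbers reachable from $u(b)$ by zero or more arrows. For $b,b'\ge m$, each of $u(b)$ and $u(b')$ is reachable from the other. Hence $T(b)=T(b')\subseteq[m,\infty)$. Put
$$V(b)=\{c: c\ge u(a)\text{ for some }a\in T(b)\}.$$
This set can be enumerated from $b$ and $f$. For all $b\ge m$ it is one and the same nonempty set $V\subseteq[\ell,\infty)$.

It remains to select a member of $V$ independently of the input program. Call $c$ *self-confirming* if $c\in V(c)$. Fix a procedure that enumerates the self-confirming numbers from the graph of $f$ alone. Every member of $V$ is self-confirming, and every self-confirming $c\ge m$ lies in $V$. Since $m\le\ell$, each self-confirming $c$ satisfies exactly one of
$$c<\ell,\qquad c\in V.$$
Let $B(f)$ be the first number in the enumeration that lies in $V$. Then $B(f)\ge m$, and $B(f)$ depends only on $f$.

Given $i\in I_f$, we can generate the graph of $f$ and enumerate both $L_f$ and $V(i)=V$. The first enumeration confirms $c<\ell$ when it is true, and the second confirms $c\in V$. We can therefore decide the alternative for each self-confirming number in turn, and so compute $B(f)$. □

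The next example shows that the threshold cannot be moved. It uses Friedberg's device [Fri 58] of admitting a late deviation only in functions that have no small program.

**Theorem 6** *There is a class $\mathcal U\in FIN^+\cap randFIN(1/2)$ that is not in $FSTAND$.*

**Proof.** For $y>0$, let $g_{n,t,y}$ be the function with values $n\,0^t\,y\,0^\infty$. Let $s(n,t,y)$ be a program for it, obtained uniformly.

Define a program $e(n)$ as follows. It takes the value $n$ at $0$. For $t=1,2,\dots$ it takes the value $0$ at $t$ and tests whether $\varphi_n(e(n))$ converges within $t$ steps. At the first such $t$, it pauses and searches for $y>0$ such that $\varphi_n(s(n,t,y))$ converges to a value different from $\varphi_n(e(n))$. If it finds one, it goes on to compute $g_{n,t,y}$.

Let $\mathcal U$ consist of those $\varphi_{e(n)}$ that are total and all $g_{n,t,y}$ with $\min g_{n,t,y}>t$.

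A $FIN^+$ learner reads $f(0),\dots,f(b)$. If it finds $f(t+1)=y>0$, it outputs $s(f(0),t,y)$, which is correct. Otherwise it outputs $e(f(0))$. This is also correct, because $\min g_{n,t,y}>t$ forces $b\ge t+1$.

A randomized learner guesses $f(0)0^\infty$ with probability $1/2$. Otherwise it waits for some $f(t+1)=y>0$ and outputs $s(f(0),t,y)$. Thus $\mathcal U\in randFIN(1/2)$.

Suppose that $\varphi_n$ standardizes $\mathcal U$. If $\varphi_n(e(n))$ diverged, then $\varphi_{e(n)}=n0^\infty$ would lie in $\mathcal U$, which is impossible. So the search begins at some $t$. All but finitely many of the functions $g_{n,t,y}$, $y>0$, lie in $\mathcal U$, and their standard programs are distinct. Hence the search succeeds. Now $e(n)$ and $s(n,t,y)$ compute the same member of $\mathcal U$ but receive different standard programs, a contradiction. □

## 5 Combination of the two generalization lines

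We can now answer the question of the introduction. Note that $q>1/2$ means $\varepsilon<2p-1$, and $q>2/3$ means $\varepsilon<3p-2$.

**Theorem 7** *Let $q>1/2$, and choose $n$ with $r_{n+1}<q\le r_n$. Then*
$$randSTAND(p,\varepsilon)=randSTAND(q,0)=BOUND\cap randFIN^+(r_n).$$
*These types increase strictly with $n$.*

**Proof.** Choose $r$ with $r_{n+1}<r<q$. Theorems 4 and 5 give
$$randSTAND(p,\varepsilon)\subseteq BOUND\cap randFIN^+(r).$$
By Lemma 2.1, we may replace $r$ here by $r_n$ or by $q$. Proposition 2.1 gives
$$BOUND\cap randFIN^+(q)\subseteq randSTAND(q,0)\subseteq randSTAND(p,\varepsilon).$$
For strictness, the type numbered $n+1$ contains $randFIN(r_{n+1})$ by Proposition 2.1. The type numbered $n$ does not, by Lemma 2.1. □

**Theorem 8** *The following are equivalent:*

1. *$\varepsilon<3p-2$,*
2. *$randSTAND(p,\varepsilon)=FSTAND$,*
3. *$randSTAND(p,\varepsilon)\subseteq FIN^+$.*

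**Proof.** If $q>2/3$, then Theorem 7, Lemma 2.1 and Proposition 2.1 give
$$FSTAND\subseteq randSTAND(p,\varepsilon)=BOUND\cap FIN^+\subseteq FSTAND.$$
So 1 implies 2. Taking $p=1$ and $\varepsilon=0$ recovers the known inclusion $FSTAND\subseteq FIN^+$, so 2 implies 3.

If $q\le2/3$, then $randSTAND(p,\varepsilon)$ contains $randFIN(2/3)$ by Proposition 2.1. By Lemma 2.1, statement 3 fails. □

The counterpart of Theorem 2 holds on a larger range.

**Theorem 9** *$FIN^+\cap randSTAND(p,\varepsilon)=FSTAND$ if and only if $\varepsilon<2p-1$.*

**Proof.** The left side always contains $FSTAND$. If $\varepsilon<2p-1$, Theorem 5 puts it inside $BOUND\cap FIN^+=FSTAND$. Otherwise $q\le1/2$, and by Proposition 2.1 it contains the class of Theorem 6. □

Theorem 7 suggests that leakage is never good for anything except copying the input. This is false. The parameters $(1/2,1/4)$ and $(1/3,0)$ both have $q=1/3$, yet they give different types.

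**Theorem 10** *There is a class $\mathcal U\in randSTAND(1/2,1/4)$ that is not in $randSTAND(r,0)$ for any $r>1/4$.*

**Proof.** For each $n$ we run a construction against the $n$-th randomized machine, whose output distribution on $j$ we denote by $\nu_j$. The construction gives *tokens* to programs $j$ with $\varphi_j(0)=n$. A token is itself a program, and tokens are counted with multiplicity.

On input $j$, our machine computes $n=\varphi_j(0)$ and chooses $k\in\{1,2,3,4\}$ uniformly. It outputs the $k$-th token that $j$ receives, if there is one.

Call $f\in\mathcal R$ *good* if the final holdings satisfy two conditions:

- every $j\in I_f$ holds at most four tokens, at least two of them in $I_f$;
- for $j,j'\in I_f$, all but at most one of the tokens of $j$ are also held by $j'$.

Let $\mathcal U$ be the class of good functions. Our machine witnesses $\mathcal U\in randSTAND(1/2,1/4)$.

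A *trial* $(\sigma,E,T)$ consists of a string $\sigma$, a finite set $E$ of our own programs, and a multiset $T$ of tokens. While it runs, it makes the programs in $E$ compute longer and longer common initial segments of $\sigma0^\infty$, beginning with $\sigma$. It also searches for all $j$ such that $\varphi_j$ extends $\sigma$. It *serves* each one found, by adding as few tokens as possible to make its holding contain $T$. An *opening trial* serves only programs that hold no tokens. A trial that stops has served finitely many programs.

The following procedure takes a string $\sigma$ and a finite set $X$.

*Procedure Pair$(\sigma,X)$.*

(i) Take a new program $a$. Run the opening trial $(\sigma,\{a\},\{a,a\})$ until a finite set $P$ disjoint from $X$ is found with $\nu_a(P)>1/4$. Let $\xi$ be the string then computed by $a$.

(ii) For all $y$, by dovetailing, take a new program $c_y$ and run the opening trial $(\xi y,\{c_y\},\{c_y,c_y\})$. Stop them all when, for some $y$, a finite set $P'$ disjoint from $X\cup P$ is found with $\nu_{c_y}(P')>1/4$.

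(iii) Return $a$, this $c_y$, the string computed by $c_y$, and the sets $P,P'$.

The construction for $n$ has three stages.

*Stage 1.* Call Pair$(\langle n\rangle,\emptyset)$, where $\langle n\rangle$ is the string with the single entry $n$. Suppose it returns $a,c,\tau,P_1,P_2$. Let $F$ be the finite set of programs served so far.

*Stage 2.* Take new programs $e_0,\dots,e_{|F|}$. Run the trial
$$(\tau,\{a,c,e_0,\dots,e_{|F|}\},\{a,c\})$$
until $\nu_{e_k}(P_1\cup P_2)>1/2$ has been observed for every $k$. Let $\tau'$ be the string these programs then compute.

*Stage 3.* For all $y$, by dovetailing, call Pair$(\tau'y,P_1\cup P_2)$. Number the calls from $0$ in the order in which they return. When call number $k\le|F|$ returns $a',c',\tau'',P_3,P_4$, start the trial
$$(\tau'',\{a',c',e_k\},\{a,a',c'\})$$
and never stop it.

Whenever one of our programs enters a trial, it computes an initial segment of that trial's string. Thus no conflicting values are assigned.

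Assume that the $n$-th machine witnesses $\mathcal U\in randSTAND(r,0)$ with $r>1/4$.

*Claim.* A call Pair$(\sigma,X)$ returns, provided that no program in $X$, and no program served outside the call before it returns, computes an extension of $\sigma$.

Indeed, suppose that (i) never ends, and let $f=\sigma0^\infty$. Every member of $I_f$ holds exactly $\{a,a\}$, and $a\in I_f$. So $f$ is good and $\nu_a(I_f)\ge r$. Since $I_f$ avoids $X$, a suitable $P$ is found, a contradiction. Suppose next that (ii) never ends. Choose $y$ such that none of the finitely many programs in $P$ or served in (i) computes an extension of $\xi y$. The same argument, applied to $\xi y0^\infty$ and $c_y$, shows that a suitable $P'$ is found. This proves the claim.

By the claim, Stage 1 ends. Suppose that Stage 2 does not, and let $f=\tau0^\infty$. Before that stage, a member of $I_f$ holds nothing, $\{a,a\}$ or $\{c,c\}$. It ends with $\{a,c\}$ and at most one further token. Since $a,c\in I_f$, the function $f$ is good. Hence $\nu_{e_k}=\nu_a=\nu_c$ for every $k$, and this measure gives more than $1/2$ to $P_1\cup P_2$. So Stage 2 ends after all.

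In Stage 3 the claim applies to all but finitely many $y$. This is because $P_1\cup P_2$ is finite, only finitely many programs were served earlier, and programs served on another branch disagree with $\tau'y$. Thus all $|F|+1$ endless trials start. They define different functions, so one of them defines a function $f=\tau''0^\infty$ with $I_f\cap F=\emptyset$.

Before this trial serves it, a member of $I_f$ holds nothing, $\{a,c\}$, $\{a',a'\}$ or $\{c',c'\}$. It ends with $\{a,a',c'\}$ and at most one further token. Since $a',c'\in I_f$, the function $f$ is good. Therefore $\nu_{e_k}=\nu_{a'}=\nu_{c'}$. This measure gives more than $1/2$, $1/4$ and $1/4$ to the disjoint sets $P_1\cup P_2$, $P_3$ and $P_4$, which is impossible. □

We do not know whether $q$ determines the type when $1/3<q\le1/2$.
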